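# Tipping Fractions under Refitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a control that is pure noise make a regression conclusion easier to overturn? Such a control leaves the coefficient and its fixed-adjustment tipping fraction unchanged, but selective exclusion can turn it into a confounder once the regression is refitted. We show that this never lowers the tipping fraction if the residuals of the regressor and outcome have a symmetric log-concave joint density. The fixed-adjustment and refitted sensitivity curves then agree at every budget, for all controls independent of the residuals. The proof establishes an analogue of Anderson's inequality for an indefinite quadratic form. The equality also gives the limit of the exact refitted deletion count with $o(N)$ arbitrary controls. For other symmetric laws, we give a necessary and sufficient condition for equality. When it fails, one noise control can reduce the tipping fraction by an arbitrarily large factor.

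## 1. Introduction

The tipping fraction of Konrad and Kuschnig (2026a) measures how much of a population must be excluded before a regression conclusion fails. It holds the control adjustments at their reference values, so the worst exclusion is found by sorting. Their Table S3 shows that refitting after this exclusion barely changes the Mindspark coefficient. As they note, that check concerns one chosen set. A different and smaller exclusion might succeed by exploiting the refit.

This possibility arises even for a control that is independent of everything else. An exclusion can make it correlated with both the regressor and the outcome among the retained units, and the refit then adjusts for a confounder that the exclusion created. We ask when this is a cheaper way to overturn the conclusion.

### 1.1. Contributions

Our main result is an *exact equality* between the two tipping fractions for every symmetric log-concave residual law (Theorem 1). It holds at every margin and places no restriction on the distribution of independent controls beyond second moments. It follows from a *translation inequality* for planar log-concave laws (Theorem 2).

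We then give an *exact criterion* for general symmetric laws (Proposition 1) and an *expansion of the refitted sample count* that needs no leverage condition (Theorem 3). Examples show that symmetry cannot be dropped and that unimodality cannot replace log-concavity. In balanced experiments, the answer depends on the margin.

### 1.2. Related literature

Broderick, Giordano and Meager (2020) approximate worst-case refitting to first order, and Huang et al. (2025) document failures of such approximations. Exact auditing is conditionally hard as the dimension grows (Moitra and Rohatgi, 2023). Konrad and Kuschnig (2026b) solve the problem for fixed residualized inputs.

The closest results on refitting are the following. Rubinstein and Hopkins (2025) obtain asymptotically matching bounds for vanishing deletion shares and well-behaved designs. For nonvanishing shares, Azar, Feldman and Nadler (2025) give nonmatching bounds and conjecture a limit for Gaussian designs. Theorem 3 identifies the limit for symmetric log-concave errors and $d=o(N)$. It is strictly larger than their conjectured value.

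Our argument uses the tail duality of Rockafellar and Uryasev (2000) and the localization method of Lovász and Simonovits (1993), in the form of Fradelizi and Guédon (2004). Anderson (1955) treats translations of symmetric convex sets, and Tatsuoka and Tyler (2000) study related questions for robust location and scatter beyond elliptical laws. Here the retained region lies between two branches of a hyperbola and is not convex.

**Roadmap.** Section 2 states the results. Sections 3 and 4 give the population and sample proofs, and Section 5 gives examples.

## 2. Fixed Adjustments and Refitting

### 2.1. Setup

Let $(y,w,z)$ have finite second moments, where the controls $z\in\mathbb R^d$ may include an intercept. Write the reference linear projections as
$$w=z'\pi+v,\qquad y=\vartheta w+z'\gamma+u,$$
with $\mathbb E v^2>0$ and $\mathbb E[vu]=0$. For the conclusion $\vartheta>b$, define the margin, shifted residual and support score by
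$$c=\vartheta-b>0,\qquad r=u+cv,\qquad q=vr.$$
We maintain $P(q<0)>0$.

A retention weight $R\in[0,1]$ is a measurable function of the record. Under fixed adjustments, the retained coefficient is $b+\mathbb E[Rq]/\mathbb E[Rv^2]$. Under refitting, it is $b+C(R)/\mathbb E[R\tilde v^2]$, where
$$C(R)=\mathbb E[R\tilde v\tilde r]$$
and tildes denote residuals from $R$-weighted least squares on $z$. The two tipping fractions are
$$p^\dagger=\inf\{1-\mathbb ER:\mathbb E[Rq]\le0\},\qquad p^{\rm re}=\inf\{1-\mathbb ER:C(R)\le0\}.$$
This counts an unidentified coefficient as overturned, but none of our counterexamples relies on that convention. The sensitivity curves $\delta(p)$ and $\delta^{\rm re}(p)$ are the suprema of the respective coefficient drops over $\mathbb ER\ge1-p$.

Let $R_\tau$ retain the lowest share $\tau$ of scores, splitting ties as a function of $q$ alone. Put $\ell(\tau)=\mathbb E[R_\tau q]=\int_0^\tau F_q^{-1}$. This convex function is negative on $(0,\tau_*)$ and positive on $(\tau_*,1]$, where $\tau_*=1-p^\dagger\in(0,1)$. The cutoff $\xi=F_q^{-1}(\tau_*)$ is positive, and $\ell(\tau_*)=0$ gives
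$$\mathbb E(\xi-q)_+=\xi\tau_*.\tag{1}$$

### 2.2. Equality at every budget

We call $(v,u)$ symmetric if $(-v,-u)$ has the same law.

**Theorem 1 (Refitting invariance).** *Suppose $(v,u)$ has a symmetric log-concave density and is independent of $z$. Then $p^{\rm re}=p^\dagger$ for every $c>0$, and $R_{\tau_*}$ attains both. Moreover, $\delta^{\rm re}(p)=\delta(p)$ for every $p\in(0,1)$.*

The theorem covers any independent pair of Gaussian, logistic, Laplace or uniform residuals, as well as dependent pairs. The controls may enter both regressions.

**Corollary 1 (Heterogeneous strata).** *The same conclusions hold if $z$ consists of indicators for finitely many strata and $(v,u)$ has a symmetric log-concave density in each stratum. These densities may differ arbitrarily.*

In either setting, a valid interval for $p^\dagger$ or band for $\delta$ also covers the worst case over all refitted exclusions. This includes the procedures of Konrad and Kuschnig (2026a) under their sampling conditions.

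### 2.3. A translation inequality and an exact criterion

For $t>0$, put $A_t=(tv+r/t)/2$ and $B_t=(tv-r/t)/2$, so that $q=A_t^2-B_t^2$. We suppress $t$ where convenient. Define
$$\Psi_t(\alpha)=\mathbb E\{\xi+B^2-(A-\alpha)^2\}_+=\mathbb E\{\xi-(v-\alpha/t)(r-\alpha t)\}_+.$$

**Theorem 2 (Translation inequality).** *Let $(v,r)$ have any symmetric log-concave density on $\mathbb R^2$, and let $\xi>0$ be arbitrary. There is a $t>0$ such that, for all $\alpha\in\mathbb R$,*
$$\Psi_t(\alpha)-\Psi_t(0)\le\mathbb E\{\xi-(A-\alpha)^2\}_+-\mathbb E(\xi-A^2)_+\le0.\tag{2}$$

For Gaussian laws, one can make $A$ and $B$ independent and apply Anderson's inequality given $B$. In general, no $t$ makes $A$ conditionally symmetric about zero, and we choose $t$ by a connectedness argument.

**Proposition 1 (One noise control suffices).** *Fix a symmetric law of $(v,u)$ and a margin $c$, and suppose $F_q^{-1}$ is continuous at $\tau_*$. The following are equivalent.*

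1. *$p^{\rm re}=p^\dagger$ for every control vector independent of $(v,u)$.*
2. *$p^{\rm re}=p^\dagger$ whenever $z=(1,\zeta)'$ and $\zeta$ is an independent scalar with finitely many values.*
3. *For some $t>0$, the function $\Psi_t$ is maximized at zero.*

### 2.4. Sample counts with arbitrary controls

For a retained set $S\subset\{1,\dots,N\}$, let $C_N(S)=\sum_{i\in S}\tilde v_i\tilde r_i$, with residuals refitted on $S$. The refitted count is $k^{\rm re}=\min\{N-|S|:C_N(S)\le0\}$. The count $k^\dagger$ instead uses full-sample residuals. Let $\hat\delta^{\rm re}(p)$ be the largest drop in the OLS coefficient from deleting $\lfloor Np\rfloor$ observations and refitting.

**Theorem 3 (Refitted sample count).** *Let $(v_i,u_i)$ be i.i.d. with a fixed symmetric log-concave density, and fix the floor $b$. For any deterministic controls with $1\le d=o(N)$,*
$$k^{\rm re}=\sum_{i=1}^N\min\{q_i/\xi,1\}+O_p(\sqrt{dN}).\tag{3}$$
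*Both $k^{\rm re}/N$ and $k^\dagger/N$ converge in probability to $p^\dagger$, and $\hat\delta^{\rm re}(p)\xrightarrow{p}\delta(p)$ for each $p\in(0,1)$.*

*If no linear combination of $v$ and $u$ has a density that is constant near zero, the remainder in (3) is also $O_p(d\log^2N)$. If in addition $d\log^2N=o(\sqrt N)$, then*
$$\sqrt N(k^{\rm re}/N-p^\dagger)\xrightarrow{d}\mathrm N\big(0,\mathrm{Var}(\min\{q,\xi\})/\xi^2\big).$$

The optimum over all refitted subsets thus has the known-score limit of Mafusalov, Shapiro and Uryasev (2018). The result is uniform over control matrices, so it covers rare categories and random controls independent of the residuals. The restriction $d=o(N)$ cannot be removed. Giving a fixed fraction of observations their own indicators lowers the limit of $k^{\rm re}/N$ by that fraction.

**Gaussian designs.** For standard normal $v$ independent of $u$ and $p<1/2$, Azar, Feldman and Nadler (2025, after Theorem 3.6) conjecture that $\hat\delta^{\rm re}(p)$ converges to $\mathbb E[vu\mathbf 1_D]/(1-p)$, where $D$ is the upper $p$-tail of $vu$. For symmetric log-concave $u$, the probability $P(D\mid v)$ is nonconstant and nondecreasing in $|v|$. Hence $\mathbb E[v^2\mathbf 1_D]>p$, and deleting $D$ already exceeds the conjectured value. Theorem 3 gives the correct limit $\delta(p)$ when $d=o(N)$.

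## 3. Proofs for the Population Results

We use the standard facts that marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973) and that log-concave laws have exponential tails.

### 3.1. A bound for every exclusion

**Lemma 1 (Refitting bound).** *For any law with finite second moments, weight $R$ and $t,\xi>0$, there is an $a\in\mathbb R^d$ with*
$$\xi\,\mathbb ER-C(R)\le\mathbb E\{\xi+B^2-(A-z'a)^2\}_+.$$

*Proof.* Residualization is linear, so $C(R)=\mathbb E[R\tilde A^2]-\mathbb E[R\tilde B^2]$. Write $\tilde A=A-z'a$, and use $\mathbb E[R\tilde B^2]\le\mathbb E[RB^2]$ and $0\le R\le1$. □

### 3.2. Unimodality on a half-plane

Define the continuous kernel
$$K(x,B)=\min\{B^2,(1+B^2-x^2)_+\}\,\mathbf 1\{B>0\}.$$
Considering $|x|\le1$ and $|x|>1$ separately gives
$$(1+B^2-x^2)_+=(1-x^2)_++K(x,B)+K(-x,-B).\tag{4}$$
The support of $K$ is not convex, so $K$ is not log-concave. It nevertheless has the following property.

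**Lemma 2 (Unimodal translates).** *If $(A,B)$ has a log-concave density, not necessarily symmetric, then $\Phi(\alpha)=\mathbb EK(A-\alpha,B)$ is quasi-concave.*

*Proof.* We use the following case of Fradelizi and Guédon (2004). Let $f$ and $g$ be continuous on a compact convex set. Among log-concave probability laws on that set with $\int f\ge0$, the supremum of $\int g$ is attained by a point mass or by a law with log-affine density on a segment.

*Reduction to a segment.* Suppose $\Phi(\alpha_1)<\min\{\Phi(\alpha_0),\Phi(\alpha_2)\}$ for some $\alpha_0<\alpha_1<\alpha_2$. Both inequalities survive conditioning on a large disc. Write $K_j=K(A-\alpha_j,B)$, and apply localization with $f=K_0-K_1-\varepsilon$ and $g=K_2-K_1$ for small $\varepsilon>0$. Quasi-concavity then fails for a point mass or a log-affine segment.

Since $K$ is nonincreasing in $|x|$, it cannot fail when $A$ is constant. We may therefore assume that $A$ has density proportional to $e^{-\lambda A}$ on $(e_0,e_1)$ and that $B=B(A)$ is affine with slope $\beta$. Reflecting $A$ makes $\beta\ge0$. Discarding the part where $B\le0$, on which $K$ vanishes, makes $B>0$ on $(e_0,e_1)$.

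*The two windows.* The function $\Phi$ is absolutely continuous, with $\Phi'=2(P_+-P_-)$ almost everywhere, where
$$P_\pm(\alpha)=\mathbb E\big[|A-\alpha|\,\mathbf 1\{1<\pm(A-\alpha)<\sqrt{1+B^2}\}\big].$$
Hence there are $\alpha'<\alpha''$ with $P_+(\alpha')<P_-(\alpha')$ and $P_+(\alpha'')>P_-(\alpha'')$. In particular, $e_0<\alpha'-1$ and $e_1>\alpha''+1$.

Fix $\alpha\in[\alpha',\alpha'']$. Both quadratics $1+\{B(\alpha)\pm\beta x\}^2-x^2$ are positive at $x=1$. The one with the minus sign decreases for $1<x<\alpha-e_0$. The other is concave if $\beta<1$ and positive for all $x>0$ if $\beta\ge1$. Thus the values of $|A-\alpha|$ contributing to $P_\pm$ form an interval $(1,a_\pm)$, where $a_\pm=\cosh s_\pm$ and $s_\pm>0$. It follows that
$$\rho(\alpha):=\frac{P_+(\alpha)}{P_-(\alpha)}=\frac{\int_1^{a_+}xe^{-\lambda x}\,dx}{\int_1^{a_-}xe^{\lambda x}\,dx}.\tag{5}$$
We show that $\rho$ is nonincreasing, contradicting $\rho(\alpha')<1<\rho(\alpha'')$.

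Each window ends either on the hyperbola or at an end of the segment, and it switches between these cases at most once. The functions $s_\pm$ are continuous and piecewise smooth. Dots denote derivatives in $\alpha$.

*The left endpoint.* If $\alpha-e_0>\sqrt{1+B(e_0)^2}$, then $\sinh s_-=B(\alpha-\cosh s_-)$ and $\dot s_-=\beta/(\cosh s_-+\beta\sinh s_-)$. Otherwise $\cosh s_-=\alpha-e_0$ and $\dot s_-=1/\sinh s_-$. In both cases,
$$B(\alpha-a_-)\ge\sinh s_-,\qquad \dot s_-\ge\frac{\beta}{\cosh s_-+\beta\sinh s_-}\ge0.\tag{6}$$

*The right endpoint.* Where $e_1-\alpha\le\sqrt{1+B(e_1)^2}$, we have $a_+=e_1-\alpha$, so (5) decreases. The remaining values of $\alpha$ form an initial part of $[\alpha',\alpha'']$, which we may assume is nonempty. On that part, $\sinh s_+=B(\alpha+\cosh s_+)$, and (6) gives
$$\beta(\cosh s_++\cosh s_-)\le\sinh s_+-\sinh s_-.$$
Hence $s_+\ge s_-$. Multiplying by $(\sinh s_++\sinh s_-)/(\cosh s_++\cosh s_-)$ and rearranging yields
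$$\cosh s_+-\beta\sinh s_+\ge\cosh s_-+\beta\sinh s_-.$$
Therefore
$$0\le\dot s_+=\frac{\beta}{\cosh s_+-\beta\sinh s_+}\le\dot s_-.$$
Since $\coth s_+\le\coth s_-$, the ratio $\sinh s_+/\sinh s_-$ is nonincreasing.

At $\alpha'$, the inequalities $a_+\ge a_-$ and $\rho<1$ force $\lambda>0$. Rewrite (5) as
$$\rho=\frac{\sinh^2s_+}{\sinh^2s_-}\cdot\frac{M_+}{M_-},$$
where $M_\pm$ is the average of $e^{\mp\lambda x}$ over $(1,a_\pm)$ with weight $x$. Both intervals are nondecreasing in $\alpha$, so $M_+$ is nonincreasing and $M_-$ is nondecreasing. Thus $\rho$ is nonincreasing on the initial part too. □

### 3.3. Choice of direction

*Proof of Theorem 2.* Rescale so that $\xi=1$, and put $\Phi_t(\alpha)=\mathbb EK(A_t-\alpha,B_t)$. Define
$$T_\pm=\{t>0:\Phi_t(\pm\alpha)>\Phi_t(0)\text{ for some }\alpha>0\}.$$
These sets are open by dominated convergence and disjoint by Lemma 2.

Both are nonempty. Indeed, $\Phi_t(0)\le\mathbb E(1-vr)_+$ for every $t$. On $\{v>0\}$, both $B_t$ and
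$$1+B_t^2-(A_t-1)^2=1-(tv-1)(r/t-1)$$
tend to infinity as $t\to\infty$. Fatou's lemma gives $\Phi_t(1)\to\infty$. The same argument on $\{r<0\}$ gives $\Phi_t(-1)\to\infty$ as $t\downarrow0$.

Because $(0,\infty)$ is connected, some $t$ belongs to neither set. For this $t$, the function $\Phi_t$ is maximized at zero. Symmetry and (4) give
$$\Psi_t(\alpha)=\mathbb E\{1-(A-\alpha)^2\}_++\Phi_t(\alpha)+\Phi_t(-\alpha).$$
The first term is even and log-concave in $\alpha$, so it is also maximized at zero. This proves (2). □

*Proof of Theorem 1 and Corollary 1.* Take $t$ from Theorem 2 at the tipping cutoff. By Lemma 1, independence and (1), every weight satisfies
$$\xi\,\mathbb ER-C(R)\le\mathbb E\Psi_t(z'a)\le\Psi_t(0)=\xi\tau_*.\tag{7}$$
Thus $C(R)\le0$ requires $\mathbb ER\le\tau_*$. Conversely, $R_{\tau_*}$ is even in $(v,u)$, so $\mathbb E[R_{\tau_*}zv]=\mathbb E[R_{\tau_*}zr]=0$ and $C(R_{\tau_*})=\ell(\tau_*)=0$.

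Under either convention, a drop of at least $c$ is therefore attainable within budget $p$ exactly when $p^\dagger(c)\le p$. This proves equality of the curves.

With stratum indicators, $C(R)$ is the probability-weighted sum of its within-stratum versions. Apply Lemma 1 and Theorem 2 in each stratum, using the common cutoff $\xi$ and a stratum-specific $t$. Summing gives the outer inequality in (7), and attainment is unchanged. □

### 3.4. Construction of a harmful control

*Proof of Proposition 1.* The preceding proof shows that 3 implies 1, and 1 clearly implies 2. Suppose 3 fails. For a weight $W(v,u)$ of positive mass, put
$$D_W(t)=\mathbb E[W(\xi-q)]+\frac{(\mathbb E[WA_t])^2}{\mathbb EW}-\xi\tau_*.$$
This function is convex in $t$ and bounded below.

For each $t$, choose $\alpha$ with $\Psi_t(\alpha)>\xi\tau_*$ and set $W=\mathbf 1\{(A-\alpha)^2-B^2<\xi\}$. Then
$$\Psi_t(\alpha)=\mathbb E[W(\xi-q)]+2\alpha\mathbb E[WA]-\alpha^2\mathbb EW,$$
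so completing the square gives $D_W(t)>0$.

For $W_0=\mathbf 1\{v>0,r>0\}$, the function $D_{W_0}$ diverges at both ends of $(0,\infty)$. Compactness therefore gives $W_0,\dots,W_J$ with $\inf_t\max_jD_{W_j}(t)>0$. By the minimax theorem, there are probabilities $\omega_j$ such that
$$\Gamma:=\inf_t\sum_j\omega_jD_{W_j}(t)>0.$$
After a small perturbation, all $\omega_j$ are positive and the infimum is attained. Fix a minimizing $t$ and put $\zeta_j=\mathbb E[W_jA]/\mathbb EW_j$. Since $\partial_tA_t=B_t/t$, the first-order condition is
$$\sum_j\omega_j\zeta_j\mathbb E[W_jB]=0.\tag{8}$$

Draw an independent label equal to each of $(j,+)$ and $(j,-)$ with probability $\varepsilon\omega_j/2$. On $(j,\pm)$, set $\zeta=\pm\zeta_j$ and $R=W_j(\pm v,\pm u)$. With the remaining probability, set $\zeta=0$ and $R=R_\tau$. If labels share a value of $\zeta$, average their weights; this changes none of the moments below.

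Symmetry and (8) give
$$\mathbb E[R\zeta]=\mathbb E[RA]=\mathbb E[RB]=\mathbb E[R\zeta B]=0,\qquad\mathbb E[R\zeta A]=\mathbb E[R\zeta^2].$$
Hence $C(R)=\mathbb E[Rq]-\mathbb E[R\zeta^2]$. Because $\ell'(\tau_*)=\xi$,
$$\xi\,\mathbb ER-C(R)=\xi\tau_*+\varepsilon\Gamma+o(|\tau-\tau_*|).$$
Choose $\tau=\tau_*+O(\varepsilon)$ so that $\mathbb ER=\tau_*+\varepsilon\Gamma/(2\xi)$. For small $\varepsilon$, this gives $C(R)<0$ and $p^{\rm re}<p^\dagger$. □

## 4. Proofs for the Sample Results

*Proof of Theorem 3.* Take $t$ from Theorem 2. Write $H=(\xi+B^2)^{1/2}$, $\bar k=\sum_i\min\{q_i/\xi,1\}$ and
$$g_\alpha(A,B)=\{H^2-(A-\alpha)^2\}_+-(H^2-A^2)_+.$$
Then $|g_\alpha|\le\min\{H^2,2H|\alpha|\}$ and $\mathbb Eg_\alpha\le0$.

*Lower bound.* Lemma 1 applied to the empirical law gives
$$k^{\rm re}\ge\bar k-U_N/\xi,\qquad U_N=\sup_{a\in\mathbb R^d}\sum_ig_{z_i'a}(A_i,B_i).$$
The subgraph of $\{H^2-(A-z'a)^2\}_+$, with height coordinate $s$, is
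$$\{s<0\}\cup\{|A-z'a|<\sqrt{(H^2-s)_+}\}.$$
The second set is defined by two inequalities affine in $a$. This class therefore has VC index $O(d)$ and the square-integrable envelope $H^2$. Symmetrization, the VC covering bound and Dudley's inequality (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6) bound its centered sums uniformly by $O_p(\sqrt{dN})$. These steps require only independence across observations. Since every summand has nonpositive mean, $U_N=O_p(\sqrt{dN})$.

*Sharper lower bound.* Suppose the density $f_A$ of $A$ is not constant near zero. The function $\mu(\alpha)=\mathbb E\{\xi-(A-\alpha)^2\}_+$ is even and nonincreasing on $[0,\infty)$. Direct differentiation gives
$$\limsup_{\alpha\downarrow0}\mu'(\alpha)/\alpha\le4\sqrt\xi\,f_A(\sqrt\xi-)-2P(|A|<\sqrt\xi)<0.$$
By (2), $\mathbb Eg_\alpha\le-\kappa\min\{\alpha^2,1\}$ for some $\kappa>0$.

Choose an integer $M$ of order $\log N$ such that $\max_i(|A_i|+H_i)\le M$ with probability tending to one. On that event, clipping each $z_i'a$ to $[-M,M]$ changes no summand. Rounding down to multiples of $1/N$ changes the sum by at most $2\sum_iH_i/N=O_p(1)$. The rounded vector is determined by the signs of at most $N^3$ affine functions of $a$, so it takes $\exp\{O(d\log N)\}$ deterministic values.

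Put $\theta=\theta_0/M$ for a small fixed $\theta_0>0$. For $|\alpha|\le M$ and large $N$,
$$\mathbb Ee^{\theta g_\alpha}\le1+\theta\mathbb Eg_\alpha+\theta^2\mathbb E[g_\alpha^2e^{2\theta_0H}]\le1+\{-\kappa\theta+O(\theta^2)\}\min\{\alpha^2,1\}\le1.$$
Markov's inequality and a union bound give $U_N=O_p(d\log^2N)$.

*Upper bound.* Put $\Delta_N=\min\{\sqrt{dN},d\log^2N\}$. Let $S_n$ contain the $n$ lowest true scores, where $n$ may depend on those scores. Let $\Pi$ project onto the retained control columns. Then
$$C_N(S_n)=\sum_{S_n}q_i-\|\Pi A\|^2+\|\Pi B\|^2.$$
Given the unordered pairs $\{\pm(v_i,r_i)\}$, the set $S_n$ is fixed and the signs are independent and fair. The last term therefore has conditional mean
$$\sum_{S_n}\Pi_{ii}B_i^2\le\min\Big\{d\max_iB_i^2,\Big(d\sum_iB_i^4\Big)^{1/2}\Big\}.$$
It follows that
$$C_N(S_n)\le\sum_{S_n}q_i+O_p(\Delta_N).\tag{9}$$

Take a deterministic $m=o(N)$ with $m/\Delta_N\to\infty$, and let $n=\lfloor N-\bar k-m\rfloor$. For $S_*=\{i:q_i<\xi\}$,
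$$\sum_{S_n}q_i=\xi\{n-(N-\bar k)\}+\sum_{S_n\triangle S_*}|q_i-\xi|.$$
The symmetric difference consists of the $O_p(\sqrt N+m)$ scores nearest to $\xi$ on one side.

Since $0<\tau_*<1$, the curve $vr=\xi$ meets the interior of the support, where the density is locally bounded below. Each one-sided interval of small length $s$ at $\xi$ thus has probability at least a constant times $s$. The scores in the symmetric difference are consequently within $O_p\{(\sqrt N+m)/N\}$ of $\xi$. Now (9) gives
$$C_N(S_n)\le-\xi m+O_p(1+m^2/N+\Delta_N)<0$$
with probability tending to one. Hence $k^{\rm re}\le\bar k+m+1$. As $m/\Delta_N$ may diverge arbitrarily slowly, $k^{\rm re}\le\bar k+O_p(\Delta_N)$. Both expansions follow. Since $\mathbb E\bar k=Np^\dagger$ by (1), so do consistency and the normal limit.

*Fitted scores and the curve.* The full-sample projections of $v$ and $r$ on the controls have squared norms $O_p(d)$. The fitted scores therefore satisfy $\sum_i|\hat q_i-q_i|=O_p(\sqrt{dN})$, and $\hat\vartheta\xrightarrow{p}\vartheta$. Their normalized lower trimmed sums converge to $\ell$, whose sign change gives $k^\dagger/N\xrightarrow{p}p^\dagger$.

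If $c>\delta(p)$, then $p^\dagger(c)>p$. By (3), with probability tending to one, no deletion of size $\lfloor Np\rfloor$ reaches $\vartheta-c$. If $0<c<\delta(p)$, then $\ell(1-p)<0$, and (9) with $n=N-\lfloor Np\rfloor$ supplies such a deletion. Thus $\hat\delta^{\rm re}(p)\xrightarrow{p}\delta(p)$. □

## 5. Population Examples

### 5.1. The shape assumptions

Here we specify a centered law of $(v,r)$ with $\mathbb Eq>0$, and recover $c=\mathbb Eq/\mathbb Ev^2$ and $u=r-cv$.

**Example 1 (Log-concavity without symmetry).** Let $(A_1,B_1)$ be uniform on the triangle with vertices $(2,0)$ and $(-1,\pm\beta)$. Then $\mathbb Eq=(3-\beta^2)/6$. For $\beta$ slightly below $\sqrt3$, the cutoff exceeds one, so only points with $A_1>1$ are deleted. With an intercept as the only control,
$$C(R_{\tau_*})=-(\mathbb E[R_{\tau_*}A_1])^2/\tau_*<0.$$
Continuity in $\tau$ gives $p^{\rm re}<p^\dagger$.

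**Example 2 (Symmetric convex level sets).** Let the density be proportional to $\mathbf 1_{Q_1}+\mathbf 1_{Q_2}$, where $Q_j=\{|A_{t_j}|\le jL,\ |B_{t_j}|\le j\}$. The law of $q$ does not depend on $t_1$ or $t_2$. For large $L$, the cutoff does not depend on $L$ either, and $L^2>\xi+1$. Fix such an $L$, and choose $t_1\ne t_2$ close enough that $Q_1\subset Q_2$. Every upper level set of the density is then symmetric and convex.

Put $\sqrt\xi\sinh s_j=j$ and $\sigma_j=\log(t/t_j)$. The branch $(A_t,B_t)=\sqrt\xi(\cosh s,\sinh s)$ meets $Q_j$ for $|s-\sigma_j|\le s_j$. Differentiating twice gives a boundary integral minus twice the retained area. Up to the normalizing constant, $Q_j$ thus contributes
$$4\xi\left\{\int_{\sigma_j-s_j}^{\sigma_j+s_j}\cosh^2s\,ds-\int_{-s_j}^{s_j}\cosh^2s\,ds\right\}=2\xi\sinh(2s_j)\{\cosh(2\sigma_j)-1\}$$
to $\Psi_t''(0)$. The sum is positive for every $t$. By Proposition 1, one noise control lowers the tipping fraction.

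### 5.2. Balanced experiments

A binary treatment falls outside Theorem 1, but Proposition 1 still applies. Let $v=\pm1$ with equal probabilities, independently of a symmetric error $u$.

**Proposition 2 (Small and large margins).** *Suppose $u$ has finite variance and a positive continuous density $f$ with $x^2f(x)\to0$ as $|x|\to\infty$. For all sufficiently small $c$, no independent controls change the tipping fraction. If $2\xi f(\xi-c)>1-p^\dagger$, an intercept and one noise control can lower it.*

*Proof.* Let $F$ be the distribution function of $u$. The score has the law of $c+u$, so $\tau_*=F(\xi-c)$. For $a=\alpha/t\in(-1,1)$, we have $\Psi_t(\alpha)=\{\psi(a)+\psi(-a)\}/2$, where
$$\psi(a)=(1-a)\mathbb E(x_a-u)_+,\qquad x_a=\frac{\xi}{1-a}-c+t^2a.$$
Differentiation gives
$$\psi''(a)=(1-a)f(x_a)\{\xi(1-a)^{-2}+t^2\}^2-2t^2F(x_a).$$
Thus $\psi''(0)\ge2t^2\{2\xi f(\xi-c)-\tau_*\}$ for every $t$, and Proposition 1 proves the second claim.

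For the first claim, set $t=1$ and let $c\downarrow0$, so that $\xi\to\infty$. Then $\psi''\to-2$ uniformly on $[-1/2,1/2]$, which handles these shifts. For the others,
$$\Psi_1(\alpha)\le\xi+\mathbb EB^2-\mathbb E\min\{(A-\alpha)^2,\xi\},\qquad\Psi_1(0)\ge\xi+\mathbb EB^2-\mathbb EA^2.$$
Along any sequence with $c\downarrow0$ and $|\alpha|\ge1/2$, pass to a subsequence on which $\alpha$ converges in $[-\infty,\infty]$. Fatou's lemma shows that $\mathbb E\min\{(A-\alpha)^2,\xi\}-\mathbb EA^2$ has limit inferior at least $1/4$. Hence $\Psi_1$ is maximized at zero for small $c$. □

For standard normal errors, the failure condition is equivalent to $\mathrm{Var}(u\mid u<\xi-c)<1/2$. This variance increases with the truncation point (Sampford, 1953) and equals one half at $p^\dagger\approx0.291$. Invariance therefore holds at small tipping fractions and fails above this value. We have not proved that it holds throughout the range below it.

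**Example 3 (An unbounded gap).** Set $c=1/2$. Let $|u|=M$ with probability $\varepsilon=M^{-3/2}$, and $|u|=1$ otherwise. Since $\varepsilon M\to0$, we have $p^\dagger\to1/3$ as $M\to\infty$. Refitting only an intercept still requires a share of at least $1/4-o(1)$. Indeed, a share $p<1/2$ moves the difference in arm means by at most $(2p+2\varepsilon M)/(1-2p)$, and it must move by one.

Fix $\eta\in(0,1/4)$. Add an independent symmetric control with $|\zeta|=\sqrt{2/(\eta\varepsilon)}$ with probability $\eta$, and $|\zeta|=1$ otherwise. Where $|\zeta|$ is large, retain only units with $u=M\operatorname{sign}\zeta$. Elsewhere, delete mass $\eta$ uniformly from $\{v\zeta=-1\}$.

The intercept drops out by symmetry, and
$$\mathbb E[Rq]\le\tfrac12,\qquad\mathbb E[Rv\zeta]=\eta,\qquad\mathbb E[Rr\zeta]\ge M\sqrt{\eta\varepsilon/2},\qquad\mathbb E[R\zeta^2]\le2.$$
Therefore $C(R)\le\frac12-\frac12\eta M\sqrt{\eta\varepsilon/2}$, which is negative for large $M$. This gives $p^{\rm re}\le2\eta$. A control unrelated to treatment and outcome can thus make the refitted tipping fraction arbitrarily small while the fixed-adjustment fraction stays near one third.
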